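# The exact trade-off between accuracy and invariance in classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant representation learning looks for features $Z$ that predict a label $Y$ and reveal little about a domain or protected attribute $A$. Its limits are described by the region of attainable pairs $(I(Y;Z),I(A;Z))$. For noiseless classification, Zhao et al. found an inner bound on this region and left the shape of its Pareto frontier open. We determine the region for all finite alphabets. The main step is to impose an exact reconstruction constraint with one fixed decoder, which costs nothing and makes the problem convex. For binary variables, the frontier is strictly convex unless the label is a copy of the attribute. For two domains and any number of classes, we give optimal encoders explicitly. We also settle the cost of computing the frontier. It can be approximated arbitrarily well in polynomial time if either alphabet is bounded. In general it can be approximated to one nat, and any smaller constant is NP-hard.

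## 1 Introduction

Domain generalization, fair classification and private data release all ask for a representation that keeps one variable and hides another. When the two variables are dependent, these goals conflict. Zhao et al. [1] proposed to describe the conflict on the *information plane*, whose coordinates are the accuracy $I(Y;Z)$ and the leakage $I(A;Z)$.

For regression, they characterized the analogous region exactly. For classification, with binary $Y$ and $A$ determined by the input, they computed the two endpoints of the Pareto frontier. The chord between these points gives an inner bound. The frontier itself was left open, including whether it is strictly convex. The same curve appears in information-theoretic privacy, where the known bounds meet only in special cases [6].

We solve this problem with a formulation resembling that of Nguyen et al. [2]. They add a reconstruction constraint to feature alignment, fix the decoder, and treat the choice of encoder as a convex problem of rate-distortion type. In their setting reconstruction competes with alignment. We observe that it stops competing once the decoder may read the domain. One decoder then serves every distribution and every point of the frontier.

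Our results are the following.

1. We give the attainable region for all finite alphabets through a concave program with a unique solution **[Proposition 1]**.
2. We answer the strict convexity question, for two domains with any number of classes and for two classes with any number of domains **[Proposition 2]**.
3. We find the best additive approximation of the frontier possible in polynomial time, at every slope **[Proposition 3]**.
4. We construct optimal encoders for two domains or two classes **[Proposition 4]**.

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 proves two lemmas on which the main results of Section 5 rest. Sections 6 and 7 give the encoders and an example, and Section 8 concludes.

## 2 Related work

Work in learning theory has mostly produced bounds. Zhao et al. [3] showed that aligned features force errors when the label marginals differ. The information plane, its convexity and the two binary endpoints are from [1]. Sadeghi et al. [4] study a version with kernel dependence measures in place of mutual information.

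In information theory, the problem is that of a release mechanism that observes both the useful and the private variable [5]. Zamani et al. [6] bound our curve from both sides and show that an optimizer satisfies $H(Y|A,Z)=0$. The region is also a projection of the mutual information region of Li and El Gamal [7], who relate that region to Körner's graph entropy [14]. Such regions have generic descriptions by convex envelopes [9], but evaluating an envelope is a nonconvex problem. At zero leakage, our curve equals $I(A;Y)$ plus the excess functional information of [8], which governs one-shot channel simulation. An estimate of this endpoint to within one nat is known [10]. We extend that guarantee to the whole curve and prove it optimal.

Several of our tools are borrowed. Lemma 1 is the functional representation lemma [11]. Function-valued auxiliary variables and the resulting convexity go back to Gel'fand and Pinsker [12], and our dual program resembles those of Chiang and Boyd [13]. The constants in Proposition 3 occur in minimum entropy set cover [15] and its Rényi variants [16], where the assignment is free to be chosen. Here the joint law of $(A,Y)$ is prescribed, so those hardness results do not apply directly. Our proofs adapt Kleinberg–Tardos rounding [17], Feige's covering gadget [18], and the color symmetry used in [19].

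## 3 Problem Formulation

### 3.1 Notations

The domain $A$ takes $k\ge2$ values in $\mathcal A$, and the label $Y$ takes $d\ge2$ values in $\mathcal Y$, each with positive probability. Their joint law is $p$, the law of $A$ is $\pi$, and $I_0=I(A;Y)$. Logarithms are natural, $h$ is the binary entropy, and $x_+=\max(x,0)$. Sums weighted by $p$ run over its support.

As in [1], both $A$ and $Y$ are functions of the input $X$, and a representation $Z$ is the output of a randomized encoder applied to $X$. Hence every law of $(A,Y,Z)$ with marginal $p$ is attainable.

### 3.2 Problem formulation

The goal is to determine $\mathcal R=\{(I(Y;Z),I(A;Z))\}$ and its frontier

$$T(\epsilon)=\min\{H(Y|Z): I(A;Z)\le\epsilon\}.\tag{1}$$

The quantities $p$, $H(Y|Z)$ and $H(A|Z)$ are averages of continuous functions of the posterior law of $(A,Y)$ given $Z$. By Carathéodory's theorem, $Z$ may be taken finite and $\mathcal R$ is compact. Choosing between two encoders at random, and recording the choice, shows that $\mathcal R$ is convex. Thus $T$ is convex, continuous and non-increasing.

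The chain rule gives

$$H(Y|Z)+I(A;Z)=I_0+H(Y|A,Z)+I(A;Z|Y).\tag{2}$$

So $T(\epsilon)\ge I_0-\epsilon$, while $Z=Y$ shows that $T(\epsilon)=0$ for $\epsilon\ge I_0$. Define

$$J_\lambda(Z)=H(Y|Z)+\lambda I(A;Z),\qquad L(\lambda)=\min_Z J_\lambda(Z).$$

By (2), $L(\lambda)=\lambda I_0$ for $0\le\lambda\le1$. Convex duality therefore gives

$$T(\epsilon)=\sup_{\lambda>1}\,[L(\lambda)-\lambda\epsilon],\qquad 0\le\epsilon\le I_0.\tag{3}$$

From now on $\lambda>1$, and $r=\lambda/(\lambda-1)$ is its conjugate exponent.

## 4 Preliminary

### 4.1 Reconstruction with a fixed decoder

**Definition 1.** A *table* is a function $f:\mathcal A\to\mathcal Y$. The decoder is $\theta(f,a)=f(a)$. A random table $F$ *reconstructs* the label if $\theta(F,A)=Y$ almost surely.

The decoder is only a device for the analysis. Accuracy is still measured without access to $A$.

**Lemma 1.** *Every $Z$ can be extended to $(Z,F)$, where $F$ reconstructs the label, $I(A;Z,F)=I(A;Z)$, and $H(Y|Z,F)\le H(Y|Z)$.*

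*Proof.* Put $F(A)=Y$. For each $a\ne A$, draw $F(a)$ independently from $P(Y\in\cdot\,|A=a,Z)$, using a fixed law where this is undefined. Given $(A,Z)$, the table has a product law that does not depend on $A$. Hence $I(A;F|Z)=0$. The last claim holds because conditioning reduces entropy. ∎

If $Z'$ contains a reconstructing table, then $H(A|Z')=H(Y|Z')+H(A|Y,Z')$. Therefore

$$J_\lambda(Z')=\lambda H(A)-(\lambda-1)H(A|Z')-H(A|Y,Z').\tag{4}$$

The right side does not increase when everything except the table is discarded. It is also convex in the encoder, because conditional entropy is concave in the joint law. The reconstruction constraint has thus turned a difference of convex functions into a convex one.

### 4.2 A lower bound from weights

The dual of this convex problem uses the following objects.

**Definition 2.** A *weight* is a function $w:\mathcal A\times\mathcal Y\to[0,\infty)$ that is positive on the support of $p$. The *loads* of a table and the *size* of the weight are

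$$\ell_f(y)=\sum_{a:f(a)=y}w(a,y),\qquad N(w)=\max_f\Big(\sum_y\ell_f(y)^r\Big)^{1/r}.$$

When $N(w)\le1$, a table is *tight* if $\sum_y\ell_f(y)^r=1$. A tight table defines the probability law

$$q_f(a,y)=\mathbf 1\{f(a)=y\}\,w(a,y)\,\ell_f(y)^{r-1},$$

whose $Y$-marginal is $\ell_f^r$.

**Lemma 2.** *If $N(w)\le1$, then every $Z$ satisfies*

$$J_\lambda(Z)\ge\lambda\sum_{a,y}p(a,y)\log\frac{w(a,y)}{\pi(a)}.\tag{5}$$

*If equality holds, there is a probability vector $\nu$ on the tight tables with*

$$p=\sum_f\nu_fq_f,\qquad H(Y|Z)=\sum_f\nu_fH(\ell_f^r).\tag{6}$$

*Conversely, if $\nu$ satisfies the first equation, the joint law $\nu_fq_f(a,y)$ defines a table-valued $Z$ that satisfies the second and attains equality in (5).*

*Proof.* Extend $Z$ by Lemma 1. Let $q$ be the posterior given $(Z,F)=(z,f)$. It is supported on the graph of $f$, so $H_q(A)=H_q(Y)+H_q(A|Y)$. Since $(\lambda-1)r=\lambda$,

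$$H_q(Y)-\lambda H_q(A)-\lambda E_q\log w
=\lambda E_q\log\frac{q(A|Y)}{w(A,Y)/\ell_f(Y)}+(\lambda-1)E_q\log\frac{q(Y)}{\ell_f(Y)^r}.$$

The first expectation on the right is a conditional relative entropy. The second is a relative entropy against a measure of mass at most one. Both are nonnegative, and both vanish exactly when $f$ is tight and $q=q_f$.

Averaging over $(z,f)$ proves (5) for $(Z,F)$, and hence for $Z$. Equality for $Z$ forces $H(Y|Z,F)=H(Y|Z)$ and $q=q_f$ for every posterior. This is (6), with $\nu$ the law of $F$. The converse follows from the same identity. ∎

## 5 Main results

The best bound of the form (5) is exact.

**Proposition 1 [Main result].** *For every $p$ and every $\lambda>1$,*

$$L(\lambda)=\lambda\max_{N(w)\le1}\ \sum_{a,y}p(a,y)\log\frac{w(a,y)}{\pi(a)}.\tag{7}$$

*There is a unique maximizer $w^*$ vanishing off the support of $p$. Let $T$ be given by (3) and (7), and let $T^\top$ be the same function with $A$ and $Y$ exchanged. Then*

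$$\mathcal R=\{(u,\epsilon)\in[0,\infty)^2:\ u\le H(Y)-T(\epsilon),\ \ \epsilon\le H(A)-T^\top(u)\}.$$

*Proof.* Given in Appendix B. ∎

Together with Lemma 2, this locates all straight pieces steeper than $-1$. There is one of slope $-\lambda$ exactly when the decompositions (6) for $w^*$ yield more than one value of $H(Y|Z)$.

To describe the shape further, let $G$ be the graph on $\mathcal Y$ in which two labels are adjacent if some domain gives both positive probability. Its graph entropy $H_G(Y)$ is the minimum of $I(Y;W)$ over random independent sets $W$ of $G$ that contain $Y$ [14]. Put $\sigma=H(Y)-H_G(Y)$.

**Proposition 2 [Main result].** *Suppose $I_0>0$.*

1. *On $[0,I_0]$, the equality $T(\epsilon)=I_0-\epsilon$ holds exactly for $\epsilon\ge I_0-\sigma$. Moreover, $\sigma=0$ exactly when $G$ is complete.*
2. *If $\min(k,d)=2$, then $T$ is strictly convex on $[0,I_0-\sigma]$.*
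3. *If $d=2$, then $T$ is linear on $[0,I_0]$ when $Y$ is a function of $A$, and strictly convex there otherwise.*

*Proof.* Given in Appendix C. ∎

Part 1 is the graph entropy connection of [7] in our coordinates. Part 3 answers the question of [1]. For binary variables, every interior point of the chord is suboptimal unless $Y=A$ or $Y=1-A$. Part 2 fails without a restriction on the alphabets, as Appendix A shows.

Program (7) has exponentially many constraints, so we next ask how well it can be solved. Inputs are rational, and $p$ is listed explicitly. An algorithm *locates* a number within $D$ if it outputs an interval of length at most $D$ containing it. Let

$$c(\lambda)=(\lambda-1)\log\frac{\lambda}{\lambda-1},$$

which increases from $0$ to $1$ on $(1,\infty)$.

**Proposition 3 [Main result].**

1. *In time polynomial in the input length and $\log(1/\delta)$, one can locate $L(\lambda)$ within $c(\lambda)+\delta$, and within $\delta$ if $k$ or $d$ is bounded.*
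2. *In time polynomial in the input length and $1/\delta$, one can locate $T(\epsilon)$ within $1+\delta$, and within $\delta$ if $k$ or $d$ is bounded.*
3. *For fixed $\lambda>1$ and $0<\delta<c(\lambda)$, it is NP-hard to distinguish*

$$T(0)=L(\lambda)=I_0\qquad\text{from}\qquad T(0)\ge L(\lambda)\ge I_0+c(\lambda)-\delta.$$

*Proof.* Given in Appendix D. ∎

Thus, unless P = NP, the constant $c(\lambda)$ is optimal at every slope. Taking $\lambda$ large shows that one nat is optimal for $T(0)$, and so also for the excess functional information.

## 6 Practical Approach

With two domains, an optimal encoder requires solving only one scalar equation. Let $\mathcal A=\{0,1\}$, $p(y)=P(Y=y)$ and $\eta_y=P(A=1|Y=y)$. For $t\in(0,1)$, set

$$t_-=1-(1-t)^{1/r},\qquad t_+=t^{1/r},$$

$$e_0(y)=p(y)\Big(1-\frac{\eta_y}{t_-}\Big)_+,\qquad e_1(y)=p(y)\Big(1-\frac{1-\eta_y}{1-t_+}\Big)_+.$$

Write $s_a=\sum_ye_a(y)$, and let $\hat\eta_y$ be the point of $[t_-,t_+]$ nearest to $\eta_y$.

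On input $(a,y)$, the encoder outputs a table with $f(a)=y$. With probability $e_a(y)/p(a,y)$, it fills the other entry with a decoy drawn from $e_{1-a}/s_{1-a}$. Otherwise it repeats $y$.

**Proposition 4.**

1. *If $k=2$, the equation $ts_0=(1-t)s_1$ has a solution in $(0,1)$. At any solution the encoder above minimizes $J_\lambda$, and*

$$H(Y|Z)=(s_0+s_1)h(t),$$

$$I(A;Z)=H(A)-(s_0+s_1)h(t)-\sum_y\big(p(y)-e_0(y)-e_1(y)\big)h(\hat\eta_y).$$

2. *If $\mathcal Y=\{0,1\}$, then $J_\lambda$ is minimized by a reconstructing table of the form $F(a)=\mathbf 1\{P(Y=1|A=a)>\tau\}$, with a random threshold $\tau$.*

*Proof.* Given in Appendix E. ∎

By Proposition 2, the points in part 1 cover the frontier over $0<\epsilon<I_0-\sigma$ as $\lambda$ varies. In part 2 there are at most $k+1$ tables, so minimizing (4) is a convex program in at most $k(k+1)$ variables.

## 7 Example

Let $A$ be a fair bit, and let $Y$ be obtained by flipping it independently with probability $\rho\in(0,1/2)$. By symmetry $t=1/2$. With $m=s_0+s_1$, Proposition 4 and continuity give the whole frontier:

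$$T=m\log2,\qquad \epsilon=(1-m)\Big[\log2-h\Big(\frac{\rho}{1-m}\Big)\Big],\qquad 0\le m\le1-2\rho.$$

The table evaluates this formula for $\rho=0.1$, in bits.

| Leakage $\epsilon$ | 0 | 0.075 | 0.210 | 0.365 | 0.531 |
|---|---|---|---|---|---|
| Chord of [1] | 0.800 | 0.686 | 0.484 | 0.250 | 0 |
| Exact $T(\epsilon)$ | 0.800 | 0.600 | 0.400 | 0.200 | 0 |
| Lower bound $I_0-\epsilon$ | 0.531 | 0.456 | 0.321 | 0.166 | 0 |

The endpoints agree with [1]. Between them, neither bound is attained.

## 8 Conclusions

Exact reconstruction by a fixed decoder makes the accuracy–invariance problem convex without changing its value. This gives the information plane for noiseless classification, the shape of its frontier when either variable is binary, and its approximation threshold. If the input determines $A$ and $Y$ only noisily, $T$ is still a lower bound, and it is the best one that depends on $p$ alone. We have not determined the region for a given noisy input, nor the smallest alphabets for which Proposition 2(2) fails.

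## Appendix A. Strict convexity can fail for larger alphabets

**Example A.1.** Let $A$ be a uniform edge of the Petersen graph, and let $Y$ be a uniform endpoint of $A$. Take $\lambda=r=2$, and put $w=1/\sqrt{39}$ on incident pairs and $w=0$ elsewhere.

To compute $N(w)$, it suffices to consider tables that send each edge to an endpoint, that is, orientations. Let $n_y$ be the in-degrees. There are ten vertices and fifteen edges, so

$$\sum_yn_y^2=25+\sum_y(n_y-1)(n_y-2)=25+2\,\#\{y:n_y\in\{0,3\}\}.$$

The sources and the sinks form disjoint independent sets. The largest independent sets have four vertices, and any two of them meet. Hence the sum is at most $39$, and $N(w)\le1$.

Fix an independent set of size four, and direct its twelve edges toward it. The remaining three edges form a matching, so the nonzero in-degrees are $(3,3,3,3,1,1,1)$. Reversing all edges gives $(3,3,3,2,2,2)$. Both tables are tight.

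The automorphism group is transitive on incident pairs, so averaging either $q_f$ over the group gives $p$. By Lemma 2, both averages define minimizers of $J_2$. Their values of $H(Y|Z)$ are

$$\log39-\tfrac{36}{39}\log9\qquad\text{and}\qquad\log39-\tfrac{27}{39}\log9-\tfrac{12}{39}\log4.$$

These differ by $\frac2{13}\log\frac{27}{16}$. Therefore $T$ has a straight piece of slope $-2$.

## Appendix B. Proof of Proposition 1

Setting $w$ to zero off the support of $p$ preserves feasibility and the objective. In the remaining coordinates, the constraints $w\ge0$ and $\sum_y\ell_f(y)^r\le1$ define a compact convex set. The objective is strictly concave and tends to $-\infty$ when a coordinate tends to zero. So there is a unique maximizer $w^*$, and it is positive on the support.

Small positive weights are strictly feasible. The Karush–Kuhn–Tucker conditions therefore give multipliers $\nu_f\ge0$ on the tight tables such that

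$$\frac{p(a,y)}{w^*(a,y)}=\sum_{f:f(a)=y}\nu_f\,\ell_f(y)^{r-1}$$

on the support. This says that $p=\sum_f\nu_fq_f$. Summing over $(a,y)$ gives $\sum_f\nu_f=1$, and Lemma 2 proves (7). Since all loads are at most one, we also obtain

$$p\le w^*\le1.\tag{8}$$

Every point of $\mathcal R$ satisfies the two stated inequalities by definition. Conversely, let $(u,\epsilon)$ satisfy them. By symmetry, assume $u/H(Y)\ge\epsilon/H(A)$.

The region contains $(0,0)$ and $(H(Y),H(A))$, and hence the point of their segment at height $\epsilon$. That point has first coordinate at most $u$. Next, mix an optimizer of (1) with $Z=(A,Y)$ so that the leakage is exactly $\epsilon$. The resulting point has first coordinate at least $H(Y)-T(\epsilon)\ge u$. By convexity, $(u,\epsilon)\in\mathcal R$. ∎

## Appendix C. Proof of Proposition 2

**Part 1.** By (2), $T(\epsilon)=I_0-\epsilon$ holds exactly when some $Z$ has $H(Y|Z)=I_0-\epsilon$ and

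$$I(A;Z|Y)=0,\qquad H(Y|A,Z)=0.$$

Under the first condition, the second says that the support of $Y$ given each value of $Z$ is independent in $G$. Replacing $Z$ by this support preserves both conditions and cannot decrease $H(Y|Z)$. So the largest possible value of $H(Y|Z)$ is $\sigma$. Convexity gives equality on all of $[I_0-\sigma,I_0]$.

If $G$ is complete, the supports are singletons and $\sigma=0$. Otherwise, merging two nonadjacent labels shows that $\sigma>0$.

**Part 2.** By part 1 and convexity, a straight piece in $[0,I_0-\sigma]$ would have slope $-\lambda<-1$. It therefore suffices to show that, for $w=w^*$, all decompositions (6) give the same $H(Y|Z)$.

*Two classes.* Let $\mathcal Y=\{0,1\}$, let $f$ be tight, and put $\beta_y=\ell_f(y)^{r-1}$. Change one entry $f(a)=y$ to $1-y$. This changes the load vector, because $w(a,\cdot)\neq0$. The new table is feasible and $x_0^r+x_1^r$ is strictly convex, so

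$$1>1+r\big[w(a,1-y)\beta_{1-y}-w(a,y)\beta_y\big].$$

Hence

$$q_f(a,y)=w(a,y)\beta_y>w(a,1-y)\beta_{1-y}\ge0.\tag{9}$$

If $f(a)=1$ and $f(a')=0$, multiplying the two instances of (9) gives

$$w(a,1)\,w(a',0)>w(a,0)\,w(a',1).\tag{10}$$

This inequality does not involve $f$. So no tight table $g$ has $g(a)=0$ and $g(a')=1$, and the sets $f^{-1}(1)$ form a chain.

Among any two or more tight tables, the largest of these sets contains an element $a$ that lies in none of the others. By (9), only its $q_f$ is positive at $(a,1)$. The laws $q_f$ are thus linearly independent, and $\nu$ is unique.

*Two domains.* Let $M_a=\max_yw(a,y)>0$ for $a\in\{0,1\}$. A table that selects maximizers shows that $M_0^r+M_1^r\le1$.

Constant tables contribute zero to $H(Y|Z)$, so assume that a nonconstant tight table exists. Every such table has $w(a,f(a))=M_a$ for both $a$, and $M_0^r+M_1^r=1$. Therefore

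$$H(Y|Z)=m\,h(M_0^r),$$

where $m$ is the total $\nu$-weight of the nonconstant tables.

Let $B=\{y:w(0,y)=M_0\}$. Since $r>1$, we have $M_0+M_1>1$. For $y\in B$, feasibility of the constant table gives $w(1,y)\le1-M_0<M_1$. So every nonconstant tight table has $f(0)\in B$ and $f(1)\notin B$. If $m'$ is the weight of the constant tables with value in $B$, then

$$P(A=0,Y\in B)=mM_0^r+m'M_0,\qquad P(A=1,Y\in B)=m'(1-M_0).$$

As $0<M_0<1$, these equations determine $m$.

**Part 3.** With two labels, $G$ has no edge exactly when $Y$ is a function of $A$. In that case $\sigma=H(Y)=I_0$. Otherwise $\sigma=0$. Now apply parts 1 and 2. ∎

## Appendix D. Proof of Proposition 3

### D.1 Computing $L(\lambda)$

We use two forms of the ellipsoid method [21, Chapter 4]. A Lipschitz convex function with an approximate evaluation oracle can be minimized over a box. A linear function can be minimized over a well-bounded convex body with a weak separation oracle. Both take time polynomial in the input length and the number of digits of accuracy.

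By homogeneity and (8),

$$L(\lambda)=\lambda\max_{p\le w\le1}\Big[\sum_{a,y}p(a,y)\log\frac{w(a,y)}{\pi(a)}-\log N(w)\Big],\tag{11}$$

where $w$ vanishes off the support of $p$. In the variables $\log w(a,y)$, the function $\log N$ is convex, since sums, positive powers and maxima preserve log-convexity. It is 1-Lipschitz in the maximum norm, since $N$ is monotone and homogeneous. So it is enough to evaluate $N$.

For bounded $k$, list the $d^k$ tables. For bounded $d$, note that the convex hull of the load vectors is a Minkowski sum of $k$ polytopes in $\mathbb R^d$, each with at most $d$ vertices. In fixed dimension, the vertices of such a sum can be listed in polynomial time [22]. The norm is maximized at one of them.

For general alphabets, write $w(S,y)=\sum_{a\in S}w(a,y)$ for nonempty $S\subseteq\mathcal A$, and define

$$\bar N(w)^r=\max\Big\{\sum_{S,y}x_{S,y}\,w(S,y)^r:\ x\ge0,\ \sum_{(S,y):\,a\in S}x_{S,y}\le1\ \text{ for all }a\Big\}.$$

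We claim that

$$N^r\le\bar N^r\le rN^r.\tag{12}$$

Each table gives a feasible $x$, which proves the first inequality.

For the second, take an optimal $x$. Let the pairs $(S,y)$ arrive as independent Poisson processes with rates $x_{S,y}$. Give each $a$ the label of the first arrival that contains it, or any label if there is none. An arrival at time $t$ captures each of its elements with probability at least $e^{-t}$. By superadditivity of $z^r$ and Jensen's inequality, the resulting table satisfies

$$E\sum_y\ell_f(y)^r\ge\sum_{S,y}x_{S,y}\int_0^\infty\big(e^{-t}w(S,y)\big)^r\,dt=\frac{\bar N^r}{r}.$$

This proves (12). Replacing $N$ by $\bar N$ therefore lowers (11) by at most $(\lambda/r)\log r=c(\lambda)$. The convexity and Lipschitz properties still hold, for the same reasons.

It remains to evaluate $\bar N$. By linear programming duality, $\bar N^r$ is the minimum of $\sum_a\mu_a$ over $\mu\ge0$ with $\mu(S)\ge w(S,y)^r$ for all $S,y$. Since $z^r$ is the supremum of its tangents, the function $w(S,y)^r-\mu(S)$ is maximized by a set of the form $\{a:\beta w(a,y)>\mu_a\}$. Sorting therefore finds a most violated constraint.

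To control precision, scale $w$ so that $\max_yw(\mathcal A,y)=1$. The optimum then lies in $[1,k]$, and we may restrict $\mu$ to $[0,2]^k$. A violation of size $\eta$ is repaired by adding $\eta$ to each $\mu_a$. Hence polynomial precision suffices, and part 1 follows.

### D.2 Computing $T(\epsilon)$

Given $Z$, let $P_a$ be its law given $A=a$, and let $\underline P=\min_aP_a$ pointwise. Keep $Z$ with probability $\underline P(Z)/P_A(Z)$, and erase it otherwise. The result is independent of $A$. By Pinsker's inequality, the erasure probability is at most

$$\sum_a\mathrm{TV}(P_a,P_Z)\le\sqrt{I(A;Z)}\sum_a(2\pi(a))^{-1/2}.$$

With $C=\log d\,\sum_a(2\pi(a))^{-1/2}$, it follows that $T(0)\le H(Y|Z)+C\sqrt{I(A;Z)}$. Hence

$$L(\lambda)\le T(0)\le L(\lambda)+\frac{C^2}{4\lambda}.$$

So restricting (3) to $\lambda\le\Lambda:=1+C^2/\delta$ costs at most $\delta/4$.

If $\lambda'\le\lambda\le(1+\eta)\lambda'$, then $L(\lambda)\le(1+\eta)L(\lambda')\le L(\lambda')+\eta\log d$. A geometric grid on $[1,\Lambda]$ with $\eta=\delta/(4d)$ therefore costs at most another $\delta/4$. The grid has polynomially many points. Apply part 1 at each of them, using $L(1)=I_0$ and $c(\lambda)<1$. Taking the maximum with zero covers $\epsilon>I_0$. This proves part 2.

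### D.3 Hardness

We use two published results. First, for some $\gamma>0$ it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic [19]. Second, for two-prover games with bounded answer sets and value bounded away from one, the value of the $j$-fold repetition decays exponentially in $j$, uniformly over the games [20].

Given a 5-regular graph, let $\mathcal U$ be the set of $j$-tuples of edges and $\mathcal V$ the set of $j$-tuples of vertices. Write $u\sim v$ for coordinatewise incidence, and put $n=|\mathcal U|$. An answer for $u$ is one of the $6^j$ tuples $\xi$ of proper colorings of its edges. If $u\sim v$, it restricts to $\xi|_v\in\{1,2,3\}^j$.

A strategy assigns an answer to each $u$ and a color tuple to each $v$. It wins if they agree on a uniform incident pair. In the negative case, the value for $j=1$ is at most $1-\gamma/2$. So for any $s>0$, a constant $j$ makes the value at most $s$.

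*The instance.* Fix an integer $m\ge2$. Let

$$A=(v,u_1,\dots,u_m,g),$$

where $v$ is uniform, the $u_i$ are independent uniform neighbors of $v$, and $g:\{1,2,3\}^j\to\{1,\dots,m\}$ is an independent uniform function.

Labels are pairs $(u,\xi)$. Such a pair is *compatible* with $A$ if $u\sim v$ and $u=u_{g(\xi|_v)}$. Each color tuple at $v$ accounts for $2^j$ compatible labels, so there are $6^j$ in total. Let $Y$ be uniform among them.

Each label is compatible with $A$ with probability $1/n$. Hence $Y$ is uniform on $6^jn$ labels, and $I_0=\log n$. For constant $j$ and $m$, the instance has polynomial size.

*The positive case.* Obtain colorings $\chi=(\chi_1,\dots,\chi_j)$ by applying independent uniform color permutations to a proper coloring. Take $Z=\chi$, independent of $A$. Put $Y=(u,\chi|_u)$, where $u=u_{g(\chi(v))}$.

Given $A$, a compatible label $(u,\xi)$ occurs exactly when $\chi|_u=\xi$, which has probability $6^{-j}$. So $(A,Y)$ has the required law. Given $Z$, the label takes at most $n$ values. Hence $T(0)\le\log n$, and (2) gives $T(0)=L(\lambda)=I_0$.

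*The negative case.* Fix $\eta\in(0,1)$. We claim that $m$ and $j$ can be chosen so that every set $B$ of $xn$ labels satisfies

$$P(\text{some label in }B\text{ is compatible with }A)\le1-e^{-x}+\eta.\tag{13}$$

Only $x\le\log(1/\eta)$ needs proof. Let

$$B_u=\{\xi:(u,\xi)\in B\},\qquad C_i=\{\xi|_v:\xi\in B_{u_i}\}.$$

Each $u_i$ is uniform on $\mathcal U$, so $E|B_{u_i}|=x$. No label of $B$ is compatible exactly when $g$ avoids the value $i$ on $C_i$ for every $i$. If the $C_i$ are disjoint, this has conditional probability at least $(1-1/m)^{\sum_i|B_{u_i}|}$. By Jensen's inequality, the unconditional mean of that expression is at least $(1-1/m)^{mx}$.

It remains to bound the probability that the $C_i$ are not disjoint. For any $M$, some $B_{u_i}$ has more than $M$ elements with probability at most $mx/M$.

Now consider the following randomized strategy. Each $u$ answers with a uniform member of $B_u$. Each $v$ independently picks a uniform neighbor $u'$ and restricts a uniform member of $B_{u'}$. Empty lists give arbitrary answers. This strategy wins with probability at least

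$$M^{-2}\,P\big(C_1\cap C_2\ne\emptyset,\ |B_{u_1}|\le M,\ |B_{u_2}|\le M\big),$$

and with probability at most $s$. By a union bound over pairs, the probability that no label of $B$ is compatible is at least

$$(1-1/m)^{mx}-mx/M-m^2M^2s.$$

Choosing $m$ large, then $M$ large, and then $s$ small proves (13).

Take $w(a,y)=\pi(a)$ on compatible pairs and zero elsewhere, and fix a table. Sort its loads in decreasing order. On $((i-1)/n,\,i/n]$, let $\phi$ equal $n$ times the $i$-th load, and let $\phi=0$ after the last one. Then $\phi$ is non-increasing and $0\le\phi\le1$. By (13),

$$\int_0^x\big(\phi(z)-e^{-z}\big)\,dz\le\eta\tag{14}$$

at multiples of $1/n$. The left side is convex between consecutive multiples, so (14) holds for all $x\ge0$.

Convexity of the $r$-th power gives

$$\phi^r\le e^{-rz}+r\phi^{r-1}(\phi-e^{-z}).$$

The function $\phi^{r-1}$ is a nonnegative combination of indicators of initial intervals, with total coefficient at most one. Integrating and using (14),

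$$n^{r-1}\sum_y\ell_f(y)^r=\int_0^\infty\phi^r\le\frac1r+r\eta.$$

This holds for every table. Apply (5) to $w/N(w)$, and use $(\lambda-1)(r-1)=1$:

$$L(\lambda)\ge-\lambda\log N(w)\ge I_0+c(\lambda)-(\lambda-1)\log(1+r^2\eta).$$

For small $\eta$, the subtracted term is at most $\delta$. Since $T(0)\ge L(\lambda)$, part 3 follows. ∎

## Appendix E. Proof of Proposition 4

**Part 1.** The function $ts_0-(1-t)s_1$ is continuous in $t$. It tends to $-\pi(1)$ as $t\to0$ and to $\pi(0)$ as $t\to1$, so it has a root. At a root, $s_0$ and $s_1$ are both zero or both positive. Also $e_a(y)\le p(a,y)$, so the encoder is well defined.

Put $w(1,y)=\hat\eta_y$ and $w(0,y)=1-\hat\eta_y$. Constant tables are tight. A nonconstant table has

$$\sum_y\ell_f(y)^r\le(1-t_-)^r+t_+^r=1.$$

Thus $N(w)=1$.

The encoder outputs the constant table $y$ with probability $p(y)-e_0(y)-e_1(y)$. When this is positive, the posterior probability of $A=1$ is $\hat\eta_y$, by the choice of $e_0$ and $e_1$. So the posterior is $q_f$.

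Any other output $(y_0,y_1)$ has $\eta_{y_0}<t_-<t_+<\eta_{y_1}$, and is therefore tight. Its joint probability with $A=a$ is $e_0(y_0)e_1(y_1)/s_{1-a}$. The posterior probability of $A=1$ is thus $s_1/(s_0+s_1)=t=t_+^r$, and the posterior is again $q_f$.

Lemma 2 now gives optimality. Averaging the entropies of these posteriors gives the two formulas.

**Part 2.** Take $w=w^*$ and $\nu$ from Appendix B. Write $p(a,y)=w(a,y)\kappa(a,y)$, where

$$\kappa(a,y)=\sum_{g:g(a)=y}\nu_g\,\ell_g(y)^{r-1}.$$

Suppose that $\nu_f>0$, $f(a)=1$ and $f(a')=0$. The chain property from Appendix C gives $\kappa(a,1)\ge\kappa(a',1)$ and $\kappa(a',0)\ge\kappa(a,0)$. Both left sides are positive by (9). With (10), this yields

$$p(a,1)\,p(a',0)>p(a,0)\,p(a',1),$$

that is, $P(Y=1|A=a)>P(Y=1|A=a')$. Every table used by this optimal representation is therefore a threshold table. ∎
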